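# SUFFICIENCY OF THE JACOBI CONDITION FOR NONCOMPACT MINIMAL SUBMANIFOLDS AND MINIMAL CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that an embedded minimal submanifold without compact components, of any dimension and codimension, is stable if and only if it minimizes area in a tube of moving radius. The competitors are integral currents which differ from it in a compact subset of the tube. For a Euclidean cone the tube can be taken conical. In particular, a minimal cone with smooth compact link is stable if and only if it minimizes area in a neighbourhood of constant angle, even when it is not strictly stable. Under a mild strengthening of stability, we obtain tubes of constant angle for submanifolds with isolated conical singularities or Euclidean conical ends. A last result treats weak minima of general multiple integrals.

**AMS Subject Classification.** 49K10, 49Q05, 49Q20, 53A10.

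## INTRODUCTION

Let $\Sigma$ be a noncompact $m$-dimensional submanifold of a Riemannian manifold $M$. We ask when $\Sigma$ solves, in some neighbourhood $U$, the problem

$$\text{Minimize the area of } T, \text{ with } \partial T=0 \text{ and } T=\Sigma \text{ outside a compact subset of } U.$$

Two conditions are necessary. The Euler-Lagrange equation says that $\Sigma$ is minimal. The Jacobi condition says that $\Sigma$ is stable, that is, its second variation $Q$ is nonnegative.

Our starting point is the work of Blot and Hayek [3, 4] on single integrals over a half-line. There, the absence of conjugate points is necessary. Their sufficient condition is stronger, and gives optimality in a neighbourhood whose radius varies with time. For discounted problems they also state a result with a constant radius, under additional hypotheses at infinity. Two questions arise. On a noncompact domain, is the necessary Jacobi condition already sufficient? In the presence of a discount, is it sufficient with a constant radius?

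We answer both questions affirmatively for area, in every dimension and codimension. The discounted problem is that of a cone. In the time $s=-\log|x|$, area takes the form $\int e^{-ms}\ell\,ds$ with $\ell$ autonomous. A minimal cone is a steady state, and a constant radius is a constant angle.

The answers are negative for closed submanifolds, and, with a constant radius, for cylinders, which have no discount. Nor can they be obtained from extremal fields, since a stable submanifold need not be calibrated in any neighbourhood. Our method is to bound the *cubic* remainder of area by $Q$, although $Q$ may dominate no positive weighted $L^2$ norm.

Sections 1 and 2 fix the setting, Section 3 recalls earlier work, and Section 4 lists our conditions. In Section 5 we reduce minimality to a cubic inequality and deduce the result with a moving radius (Theorem 1). In Section 6 we treat cones, with no restriction on their singular sets (Theorem 2). In Section 7 we treat conical singularities and ends when $Q$ does dominate a positive weight (Theorem 3), and we give the counterexamples just mentioned. Section 8 concerns weak minima for general Lagrangians (Theorem 4). The Appendix reduces arbitrary competitors to graphs.

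## 1. FRAMEWORK AND NOTIONS OF MINIMALITY

By Nash's theorem we regard $M$ as a smooth submanifold of $\mathbb R^N$. Let $\Sigma\subset M$ be a smooth embedded submanifold without boundary, of dimension $m\ge1$. **We assume that $\Sigma$ has no compact component.** It need not be closed in $M$ or complete. For instance, it may be the regular part of a singular variety.

If $\Sigma$ is oriented, a *cycle* is an $m$-dimensional integral current without boundary. All statements and proofs also hold with coefficients modulo 2, and then no orientation is needed. We write $\mathbf M$ for mass and refer to [9, 18] for these notions.

Let $U\subset M$ be an open set containing $\Sigma$ as a relatively closed subset. For a cycle $Z$ with compact support in $U$, we set

$$\Delta(Z):=\mathbf M(\Sigma\llcorner K+Z)-\mathbf M(\Sigma\llcorner K),$$

where $K\subset\Sigma$ is any compact set containing $\Sigma\cap\operatorname{spt}Z$. The value does not depend on $K$.

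**Definition 1.** We call $\Sigma$ *minimizing in $U$* when $\Delta(Z)\ge0$ for all such $Z$. We call it *strictly minimizing in $U$* when moreover $\Delta(Z)>0$ for $Z\ne0$.

## 2. NOTIONS ATTACHED TO A MINIMAL SUBMANIFOLD

**Definition 2.** A *scale function* is a function $\rho:\Sigma\to(0,+\infty)$ with the following two properties.

- (i) $|\rho(x)-\rho(x')|\le|x-x'|/100$.
- (ii) In each ball $B(x,10\rho(x))$, each of $\Sigma$ and $M$ coincides with the graph of a map $f$, defined on the disc of radius $10\rho(x)$ of its tangent plane at $x$, with $\rho(x)^{k-1}|D^kf|\le1/100$ for $1\le k\le7$.

Scale functions exist. Indeed, choose a positive continuous $\rho_1$ satisfying (ii), and take $\rho(x)=\inf_{x'}(\rho_1(x')+|x-x'|/100)$. We fix one, and we write $D(x,s):=\Sigma\cap B(x,s\rho(x))$. The letter $C$ denotes constants depending only on $N$.

For $\xi$ normal to $\Sigma$ in $M$ at $x$, let $\Phi(x,\xi):=\exp_x\xi$. There is $c_0=c_0(N)>0$ such that $\Phi$ is an embedding on $\{|\xi|<c_0\rho(x)\}$. Near $x$, after rescaling by $\rho(x)$, it has uniform $C^4$ and bi-Lipschitz bounds. For a positive continuous $r\le c_0\rho$, we define the *tube* and its projection by

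$$U(r):=\{\Phi(x,\xi):|\xi|<r(x)\},\qquad \pi(\Phi(x,\xi)):=x.$$

We denote by $C^1_c$ the space of compactly supported $C^1$ normal fields, and by $\nabla$ the normal connection. We set

$$\|\xi\|_*:=\sup_\Sigma\big(|\xi|/\rho+|\nabla\xi|\big).$$

When $\Sigma$ is minimal, its second variation is

$$Q(\xi)=\int_\Sigma|\nabla\xi|^2-\langle V\xi,\xi\rangle .$$

The symmetric potential $V$ comes from the second fundamental form of $\Sigma$ and the curvature of $M$ [20], and $|V|\le C\rho^{-2}$. We also write $Q(\cdot,\cdot)$ for the associated bilinear form. A *Jacobi field* is a solution of $\nabla^*\nabla h=Vh$.

For $\xi\in C^1_c$ with $\|\xi\|_*<c_0$, let $A(\xi)$ be the area of the graph $x\mapsto\Phi(x,\xi(x))$ minus that of $\Sigma$, both taken over $\operatorname{spt}\xi$. Taylor's formula for the area element gives

$$\Big|A(\xi)-\tfrac12Q(\xi)\Big|\le C\int_\Sigma\Big(\frac{|\xi|^3}{\rho^3}+|\nabla\xi|^3\Big).\tag{1}$$

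By Poincaré's inequality, we can fix $\lambda=\lambda(N)\in(0,1/10)$ such that $Q(v)\ge\frac12\int|\nabla v|^2$ on every $H^1_0(D(x,\lambda))$. Choose a maximal family of disjoint balls $B(x_j,\lambda\rho(x_j)/10)$ with $x_j\in\Sigma$, and put

$$D_j:=D(x_j,\lambda),\qquad D_j':=D(x_j,\lambda/2).$$

By (i), the $D_j'$ cover $\Sigma$. The family $(D_j)$ is locally finite and splits into at most $C$ subfamilies of pairwise disjoint sets. There is a partition of unity $(\chi_j)$ subordinate to it with $|\nabla^k\chi_j|\le C\rho^{-k}$ for $k=1,2$.

## 3. A SHORT ACCOUNT OF EARLIER SUFFICIENT CONDITIONS

Small pieces of a minimal submanifold minimize area, by a theorem of Federer [10]. The work closest to ours is White's [22]: a compact, smooth, *strictly* stable submanifold is the unique homological minimizer in a neighbourhood. Morgan and Ros [16], and Inauen and Marchese [13], extended this to neighbourhoods in weaker topologies. All these results use compactness and a positive first eigenvalue. Applied to an exhaustion of $\Sigma$, they give neighbourhoods whose width at a fixed point may tend to zero.

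Our Appendix follows White's idea of minimizing in a thin closed tube and proving that the minimizer is a graph. We need a version which is uniform over all points and scales.

A noncompact stable two-sided hypersurface carries a positive Jacobi field [11], from which barriers can be built. This is the counterpart of the extremal fields of [4]. It has no general analogue in higher codimension.

For cones, the spectral criterion for stability goes back to Simons [20]. Minimality has been studied through foliations in codimension one [5, 12, 15], and through Lawlor's retractions of angular neighbourhoods, which require pointwise curvature bounds [14]. Wang [21] proved local minimality results for hypersurfaces with isolated singularities under strictness assumptions. Niu [17] recently characterized strict stability and strict minimality of regular hypercones which are already minimizing. Stable cones which are not strictly stable do occur [7].

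We know of no earlier form of Theorems 1–3 in arbitrary codimension. They concern minimality in a tube which narrows at the singular points. Stability does not imply global minimality, as the minimal cone over $S^1\times S^5$ shows.

## 4. THE CONDITIONS

We keep the letters used in [4] for the corresponding conditions on a half-line.

- **(A, $\Sigma$):** $\Sigma$ is minimal.
- **(D, $\Sigma$):** $Q(\xi)\ge0$ for every $\xi\in C^1_c$ (Jacobi condition).
- **(D′, $\Sigma$):** There is a positive continuous function $w_0$ such that $Q(\xi)\ge\int_\Sigma w_0|\xi|^2$ for every $\xi\in C^1_c$.

If $\Sigma$ is minimizing in a tube, comparison with the graphs of $t\xi$ gives (A, $\Sigma$) and (D, $\Sigma$). Condition (D′, $\Sigma$) is used only in Section 7, and $w_0$ may decay arbitrarily fast.

## 5. SUFFICIENT CONDITIONS VIA A CUBIC INEQUALITY

Let $\Omega\subset\Sigma$ be a relatively compact open set such that $Q$ is coercive on $H^1_0(\Omega)$. The *projection* of $\xi\in C_c^1$ on $\Omega$ is the unique $v\in H^1_0(\Omega)$ with $Q(v,\cdot)=Q(\xi,\cdot)$ on $H^1_0(\Omega)$. Then $\xi-v$ is a Jacobi field in $\Omega$.

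**Lemma 1.** *Under (A, $\Sigma$) and (D, $\Sigma$), the projections $v_j$ of $\xi$ on pairwise disjoint sets satisfy $\sum_jQ(v_j)\le Q(\xi)$.*

*Proof.* By density, $Q\geq0$ on compactly supported $H^1$ fields. For every finite subfamily we therefore have $0\le Q(\xi-\sum v_j)=Q(\xi)-\sum Q(v_j)$. □

The next lemma removes the derivative from the remainder in (1).

**Lemma 2.** *There is $\varepsilon_0=\varepsilon_0(N)>0$ such that, under (A, $\Sigma$) and (D, $\Sigma$), every $\xi\in C^1_c$ with $\|\xi\|_*\le\varepsilon_0$ satisfies*

$$A(\xi)\ge\frac14Q(\xi)-C\int_\Sigma\frac{|\xi|^3}{\rho^3}.$$

*Proof.* Put $\varepsilon=\|\xi\|_*$. Let $v_j$ be the projection of $\xi$ on $D_j$, and let $h=\xi-v_j$. Rescale so that $\rho(x_j)=1$. The number $b=\|v_j\|_{H^1}$ satisfies $b\le C\varepsilon$ and $b^2\le CQ(v_j)$. Interior estimates for Jacobi fields give

$$\sup_{D_j'}|\nabla h|\le C\|h\|_{L^2(D_j)}\le C\big(\|\xi\|_{L^3(D_j)}+b\big).$$

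At almost every point, either $|\nabla\xi|\le2|\nabla h|$ or $|\nabla\xi|\le2|\nabla v_j|$. Hence $|\nabla\xi|^3\le8|\nabla h|^3+4\varepsilon|\nabla v_j|^2$. Integrating, and using $b^3\le C\varepsilon Q(v_j)$, we obtain

$$\int_{D_j'}|\nabla\xi|^3\le C\int_{D_j}\frac{|\xi|^3}{\rho^3}+C\varepsilon\,Q(v_j).\tag{2}$$

All three terms scale like an $m$-dimensional area, so (2) also holds in the original scale. Lemma 1, applied to each disjoint subfamily, gives $\sum_jQ(v_j)\le CQ(\xi)$. We sum (2), insert the result in (1), and take $\varepsilon_0$ small. □

We write $r'\prec r$ when $r'(x)\le r(x')$ for all $x,x'\in\Sigma$ with $|x-x'|\le\rho(x)$. Every positive continuous $r$ admits a positive continuous $r'\prec r$, because the minimum of $r$ over these $x'$ is locally bounded away from zero.

**Proposition 1.** *There is $\kappa_0=\kappa_0(N)>0$, and for each $\varepsilon\in(0,\varepsilon_0]$ there is $c(\varepsilon)=c(\varepsilon,N)>0$, with the following property. Assume (A, $\Sigma$) and (D, $\Sigma$). Let $r'\prec r\le c(\varepsilon)\rho$ be positive continuous functions. If*

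$$\int_\Sigma\frac{|\xi|^3}{\rho^3}\le\kappa_0\,Q(\xi)\quad\text{for all }\xi\in C^1_c\text{ with }|\xi|\le r,\ \|\xi\|_*\le\varepsilon,\tag{3}$$

*then $\Sigma$ is strictly minimizing in $U(r')$.*

*Proof.* For small $\kappa_0$, Lemma 2 and (3) give $A(\xi)\ge Q(\xi)/8$ for these fields. By (3) again, $Q(\xi)>0$ unless $\xi=0$. Proposition A1 of the Appendix concludes. □

We now show that (3) always holds for some $r$.

**Lemma 3.** *Assume (A, $\Sigma$) and (D, $\Sigma$). For every positive continuous function $W$ on $\Sigma$ there is a positive continuous $r$ such that*

$$\int_\Sigma W|\xi|^3\le Q(\xi)\quad\text{for all }\xi\in C^1_c\text{ with }|\xi|\le r.$$

*Proof.* A compactly supported $H^1$ field with $Q(\xi)=0$ minimizes $Q$, so it is a smooth Jacobi field on $\Sigma$. It vanishes on an open subset of every component, since no component is compact. The principal part of the Jacobi system is the scalar Laplacian, so unique continuation [2] gives $\xi=0$. By Rellich's theorem, $Q$ is therefore $H^1$-coercive on the fields supported in any given compact set.

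Take an exhaustion by compact sets, with $K_0=\emptyset$ and $K_j\subset\operatorname{int}K_{j+1}$. Put $S_j=K_{j+1}\setminus K_j$. For $j\ge1$, choose smooth functions $\alpha,\beta$ with $\alpha^2+\beta^2=1$, $\alpha=1$ near $K_j$, and $\operatorname{spt}\alpha\subset K_{j+1}$. The IMS localization identity [6] reads

$$Q(\alpha\xi)+Q(\beta\xi)=Q(\xi)+\int_{S_j}\big(|\nabla\alpha|^2+|\nabla\beta|^2\big)|\xi|^2.\tag{4}$$

We use $Q(\beta\xi)\ge0$, coercivity for $\alpha\xi$, and the Sobolev embedding into $L^{2+2\theta}$ with $\theta=1/(2m)$. This gives constants $C_j$ such that, whenever $|\xi|\le1$,

$$\int_{K_j}W|\xi|^3\le C_j\Big(Q(\xi)+\int_{S_j}|\xi|^2\Big)^{1+\theta}.\tag{5}$$

Choose numbers $t_0>t_1>\cdots$ tending to $0$, with $2^{1+\theta}C_j\,t_{j-1}^{\theta}\le1/2$ for all $j\geq 1$. Then choose a positive continuous $r\le1$ such that, for every $i\ge0$,

$$\int_{S_i}r^2\le t_i,\qquad Wr\le2^{-i-2}\ \text{ on }S_i.$$

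Let $\xi\ne0$ satisfy $|\xi|\le r$, and put $q=Q(\xi)>0$. Let $j$ be the smallest index with $t_j\le q$. Then

$$\int_{\Sigma\setminus K_j}W|\xi|^3\le\sum_{i\ge j}2^{-i-2}t_i\le q/2.$$

If $j=0$ we are done. Otherwise $\int_{S_j}|\xi|^2\le t_j\le q<t_{j-1}$, and (5) gives

$$\int_{K_j}W|\xi|^3\le C_j(2q)^{1+\theta}\le q/2.\qquad\square$$

**Theorem 1.** *Let $\Sigma$ be a smooth embedded submanifold of a Riemannian manifold, without boundary and without compact components. The following assertions are equivalent.*

- (i) *(A, $\Sigma$) and (D, $\Sigma$) hold.*
- (ii) *$\Sigma$ is minimizing in some tube.*
- (iii) *$\Sigma$ is strictly minimizing in some tube.*

*Proof.* Only (i) ⇒ (iii) remains to be shown. Apply Lemma 3 with $W=\kappa_0^{-1}\rho^{-3}$, and decrease $r$ so that $r\le c(\varepsilon_0)\rho$. Choose $r'\prec r$ and apply Proposition 1. □

## 6. SUFFICIENT CONDITIONS IN THE DISCOUNTED CASE: CONES

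In this section $M=\mathbb R^N$, $m\ge2$, and

$$\Sigma=\{e^t\omega:t\in\mathbb R,\ \omega\in\Gamma\},$$

where the link $\Gamma$ is a smooth embedded submanifold of the unit sphere. We do not require $\Gamma$ to be compact, so $\Sigma$ may be the regular part of a cone with an arbitrary singular set.

The construction of Section 2 provides a homogeneous scale function $\rho(e^t\omega)=e^t\rho_0(\omega)$. Definition 2(i) then forces $\rho_0\le1/100$.

Assume (A, $\Sigma$). The normal spaces are constant along rays. With $\xi=e^{-(m-2)t/2}w$, we have

$$Q(\xi)=\int_{\mathbb R}\Big(\int_\Gamma|w_t|^2+Q_\Gamma(w(t,\cdot))\Big)dt,\tag{6}$$

where

$$Q_\Gamma(\varphi):=\int_\Gamma|\nabla\varphi|^2-\langle V\varphi,\varphi\rangle+\frac{(m-2)^2}{4}|\varphi|^2.$$

Taking $w=f(t/L)\varphi(\omega)$ with $L\to+\infty$ shows that (D, $\Sigma$) holds if and only if $Q_\Gamma\ge0$ on compactly supported fields.

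When $Q_\Gamma$ has a kernel, $Q$ dominates no positive weight. The following inequality nevertheless holds, because of the discount.

**Lemma 4.** *Let $w$ be a compactly supported $C^1$ vector function on $\mathbb R$ with $e^{-mt/2}|w|\le a$. Then*

$$I:=\int_{\mathbb R}e^{-mt/2}|w|^3\,dt\le\frac{36\,a}{m^2}\int_{\mathbb R}|w_t|^2\,dt.$$

*Proof.* Integration by parts and the Cauchy-Schwarz inequality give

$$\frac m2I\le3\int e^{-mt/2}|w|^2|w_t|\le3\Big(\int e^{-mt}|w|^4\Big)^{1/2}\|w_t\|_{L^2}\le3(aI)^{1/2}\|w_t\|_{L^2}.\qquad\square$$

**Theorem 2.** *There is $\kappa=\kappa(N)>0$ with the following property. Let $\Sigma\subset\mathbb R^N$ be a minimal cone as above, with a homogeneous scale function $\rho$.*

- (i) *$\Sigma$ is stable if and only if it is strictly minimizing in the conical tube $U(\kappa\rho^3/|x|^2)$.*
- (ii) *Suppose that $\Gamma$ is compact. Then $\Sigma$ is stable if and only if there is $\alpha>0$ such that $\Sigma_1:=\Sigma\cap B(0,1)$ has least mass among the compactly supported integral currents with boundary $\Gamma$ which lie in*

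$$\mathcal C_\alpha:=\{y:\operatorname{dist}(y,\Sigma)\le\alpha|y|\}.$$

*Proof.* In both cases minimality implies stability; in (ii) we first scale the variation into the unit ball. Assume now that $\Sigma$ is stable.

(i) Put $r=2\kappa\rho^3/|x|^2$. For small $\kappa$ we have $r/2\prec r\le c(\varepsilon_0)\rho$. If $|\xi|\le r$, then

$$e^{-mt/2}|w|=|\xi|/|x|\le2\kappa\rho_0(\omega)^3.$$

We apply Lemma 4 on each ray, and then (6) with $Q_\Gamma\ge0$:

$$\int_\Sigma\frac{|\xi|^3}{\rho^3}=\int_\Gamma\rho_0^{-3}\int_{\mathbb R}e^{-mt/2}|w|^3\le\frac{72\kappa}{m^2}\int_\Gamma\int_{\mathbb R}|w_t|^2\le\frac{72\kappa}{m^2}\,Q(\xi).$$

For small $\kappa$ this is (3), and Proposition 1 applies.

(ii) The only new point is that competitors may differ from $\Sigma$ at the vertex. Take $\alpha$ so small that $\mathcal C_\alpha\setminus\{0\}$ lies in the tube of (i). Let $T$ be a competitor and put $Z=T-\Sigma_1$.

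Let $\chi:\mathbb R_+\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,+\infty)$. Define

$$F_s(\Phi(x,\xi))=\Phi\big(x,\chi(|x|/s)\xi\big),\qquad F_s(0)=\pi(0)=0.$$

The maps $\pi$ and $F_s$ are Lipschitz on $\mathcal C_\alpha$, uniformly in $s$. The cycle $\pi_\#Z$ has compact support in $\Sigma\cup\{0\}$, so it vanishes by the constancy theorem. Since $F_s=\pi$ near $0$, the cycle $Z_s=F_{s\#}Z$ has compact support in the tube. By (i) and the triangle inequality,

$$0\le\Delta(Z_s)\le\mathbf M(\Sigma_1+Z_s)-\mathbf M(\Sigma_1).$$

Finally, $\mathbf M(Z_s-Z)$ is bounded by a fixed multiple of $\|Z\|(B(0,3s))$, which tends to $0$ with $s$. Hence $\mathbf M(T)\ge\mathbf M(\Sigma_1)$. □

## 7. SUFFICIENT CONDITIONS WITH CONICAL SINGULARITIES AND ENDS

**Definition 3.** Let $m\ge2$. We say that $\Sigma$ has *conical ends* when there is a finite set $S\subset M\setminus\Sigma$ such that $\Sigma\cup S$ is closed in $\mathbb R^N$ and the following conditions hold.

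- (i) For each $p\in S$, the sets $(\Sigma-p)/s$ converge as $s\to0$ to a cone with smooth compact link. The convergence is smooth and with multiplicity one on compact subsets of $\mathbb R^N\setminus\{0\}$.
- (ii) Either $\Sigma$ is bounded, or $M=\mathbb R^N$ and $\Sigma/s$ converges in the same sense as $s\to+\infty$.

No rate of convergence is required. The limit cones need not be strictly stable or minimizing.

Put $d(x):=\min\{\operatorname{dist}(x,S),1+|x|\}$. A small multiple of $d$ is a scale function, and we take it as $\rho$. In this section, $\lesssim$ allows constants depending on $\Sigma$.

Assume (A, $\Sigma$) and (D, $\Sigma$), and fix one end. Let $R=|x-p|$, or $R=|x|$ at infinity. The limit cone is minimal and stable, so the eigenvalues of its form $Q_\Gamma$ can be written $\nu_i^2$, with $0\le\nu_i\to+\infty$. We fix

$$\mu\in(0,m/6),\qquad\mu\ne\nu_i\ \text{ for all }i.$$

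For $\ell\geq1$ and $k\in\mathbb Z$, we put

$$A_k:=\Sigma\cap\{e^{k\ell}\le R\le e^{(k+1)\ell}\},\qquad \hat A_k:=\Sigma\cap\{e^{(k-1)\ell}<R<e^{(k+2)\ell}\},$$

$$N_k(\xi):=\Big(\int_{A_k}R^{-2-2\mu}|\xi|^2\Big)^{1/2}.$$

We let $\mathcal I=\{k\le-k_0\}$ at a point of $S$, and $\mathcal I=\{k\ge k_0\}$ at infinity. The second assertion below is a three-annulus lemma of the kind used by Simon [19].

**Lemma 5.** *We can choose $\ell$, and then $k_0$, so that for every $k\in\mathcal I$:*

- (i) *$\int(|\nabla v|^2+R^{-2}|v|^2)\lesssim Q(v)$ for all $v\in H^1_0(\hat A_k)$;*
- (ii) *$N_k(h)\le\frac14\max\{N_{k-1}(h),N_{k+1}(h)\}$ for every square integrable Jacobi field $h$ on $\hat A_k$.*

*Proof.* We work first on the limit cone, where we may take $k=0$. Assertion (i) follows from (6), Poincaré's inequality in $t$, and $|V|\lesssim R^{-2}$.

For (ii), write $h=e^{-(m-2)t/2}e^{\mu t}u$, so that $N_k(h)$ is the $L^2$ norm of $u$ on $[k\ell,(k+1)\ell]\times\Gamma$. Let $\mathcal A$ be the operator of $Q_\Gamma$. The Jacobi equation becomes $Pu=0$, where $P=(\partial_t+\mu)^2-\mathcal A$. On the $i$-th eigenspace, the Fourier symbol of $P$ has modulus

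$$|\mathrm i\tau+\mu-\nu_i|\,|\mathrm i\tau+\mu+\nu_i|\gtrsim1+|\tau|,$$

uniformly in $i$. By Plancherel's theorem, a compactly supported solution of $Pz=f+\partial_tg$ satisfies $\|z\|_2\lesssim\|f\|_2+\|g\|_2$.

Take $\zeta$ supported in $(-\ell,2\ell)$, equal to $1$ on $[0,\ell]$, with $|\zeta'|+|\zeta''|\le C/\ell$. Since

$$P(\zeta u)=\partial_t(2\zeta'u)+(2\mu\zeta'-\zeta'')u,$$

we get $N_0\lesssim\ell^{-1}(N_{-1}+N_1)$, with a constant independent of $\ell$. We fix $\ell$ so that $N_0\le\frac18\max\{N_{-1},N_1\}$.

On $\Sigma$, assertion (i) follows for large $k_0$ by smooth convergence. Suppose that (ii) fails along a sequence of indices going to the end. After rescaling and normalizing, we obtain Jacobi fields with $N_0=1$ and $N_{\pm1}\le4$. By interior estimates, a subsequence converges locally smoothly to a Jacobi field on the cone with $N_0=1$ and $N_{\pm1}\le4$. This contradicts the choice of $\ell$. □

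**Proposition 2.** *If $\Sigma$ has conical ends and satisfies (A, $\Sigma$) and (D′, $\Sigma$), then*

$$\int_\Sigma\frac{|\xi|^3}{\rho^3}\lesssim\|\xi\|_*\,Q(\xi)\quad\text{for all }\xi\in C^1_c.$$

*Proof.* Put $\varepsilon=\|\xi\|_*$. On any fixed compact set the estimate follows from (D′, $\Sigma$). It remains to treat one end.

Set $s_k=e^{mk\ell/2}$ and $n_k=\|\xi/R\|_{L^2(A_k)}$. Then $n_k$ is comparable to $e^{\mu k\ell}N_k(\xi)$. For $k\in\mathcal I$, let $v_k$ be the projection of $\xi$ on $\hat A_k$, and let $b_k=Q(v_k)^{1/2}$. For the integer $k_*\notin\mathcal I$ adjacent to $\mathcal I$, let $b_{k_*}=n_{k_*}$. Below, indices run over $\mathcal I\cup\{k_*\}$.

The area of $\hat A_k$ is comparable to $s_k^2$. Lemma 5(i), Lemma 1 applied to the three residue classes of $k$ modulo 3, and (D′, $\Sigma$) for $k_*$, give

$$n_k+b_k\lesssim\varepsilon s_k,\qquad\sum_kb_k^2\lesssim Q(\xi).\tag{7}$$

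By Lemma 5 applied to $\xi-v_k$, there is a constant $C_1$ such that, for $k\in\mathcal I$,

$$N_k(\xi)\le\tfrac14\max\{N_{k-1}(\xi),N_{k+1}(\xi)\}+C_1e^{-\mu k\ell}b_k.$$

Put $G_k=C_2\sum_j2^{-|j-k|}e^{-\mu j\ell}b_j$. Since $G_{k\pm1}\le2G_k$, this sequence satisfies the reverse inequality when $C_2\ge2C_1$. For large $C_2$ we also have $G_{k_*}\ge N_{k_*}(\xi)$. The finite number $\sup_k(N_k(\xi)-G_k)^+$ is then at most a quarter of itself, so it is zero.

Using $0<\mu<m/6$, we deduce that $n_k\lesssim X_k+s_k^{1/3}Y_k$, where

$$X_k=\sum_{j\ge k}2^{-|j-k|}b_j,\qquad Y_k=\sum_{j<k}2^{-|j-k|}s_j^{-1/3}b_j.$$

If $X_k$ is the larger of the two terms, (7) gives $n_k^3/s_k\lesssim\varepsilon X_k^2$. Otherwise $n_k^3/s_k\lesssim Y_k^3$. Young's convolution inequality and (7) yield

$$\sum_k\frac{n_k^3}{s_k}\lesssim\varepsilon\sum_jb_j^2+\sum_j\frac{b_j^3}{s_j}\lesssim\varepsilon\,Q(\xi).\tag{8}$$

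Finally, let $k\in\mathcal I$. On $A_k$ we have $|\xi|^3\le8|\xi-v_k|^3+4|\xi||v_k|^2$. The interior estimate for the Jacobi field $\xi-v_k$ gives

$$\int_{A_k}\frac{|\xi|^3}{R^3}\lesssim\frac{(n_{k-1}+n_k+n_{k+1}+b_k)^3}{s_k}+\varepsilon b_k^2.$$

We sum over $k\in\mathcal I$ and use (7) and (8). □

**Theorem 3.** *Let $\Sigma$ have conical ends and no compact component. If (A, $\Sigma$) and (D′, $\Sigma$) hold, there is a constant $c>0$ such that $\Sigma$ is strictly minimizing in $U(c\,d)$.*

*Proof.* By Proposition 2, inequality (3) holds for a sufficiently small $\varepsilon$, with $r=c(\varepsilon)\rho$. Since $r/2\prec r$, Proposition 1 applies. □

The following examples mark the limits of Theorems 1–3.

**Example 1.** Let $B$ be the flat torus $\mathbb T^m$ or the flat cylinder $S^1\times\mathbb R^{m-1}$. Give $M=B\times(-\frac12,\frac12)$ the metric

$$(1+y^3)^2d\theta_1^2+d\theta_2^2+\dots+d\theta_m^2+dy^2.$$

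Then $B\times\{0\}$ is minimal and stable, and $A(y)\le\int(y^3+C|\nabla y|^2)$.

- (a) On the torus, a small negative constant $y$ lowers the area. Theorem 1 thus fails for compact components.
- (b) On the cylinder, with $m\ge2$, take $y=-a$ on a region of size $L$ and cut it off over a distance $L$. The gain has order $a^3L^{m-1}$ and the cost has order $a^2L^{m-3}$. Letting $L\to+\infty$, we see that the cylinder is minimizing in no tube of constant radius.
- (c) Let $\Sigma=\mathbb T^m\setminus\{p\}$ with $m\ge4$, and let $c>0$ be small. Take $y=0$ within distance $\Lambda a$ of $p$, and $y=-a$ beyond distance $2\Lambda a$. For a large fixed $\Lambda$ and small $a$, the graph lies in $U(c\,d)$. The gain has order $a^3$ and the cost is $O(a^m)$. Hence (D′, $\Sigma$) cannot be replaced by (D, $\Sigma$) in Theorem 3.

**Example 2.** Consider the metric $(1-|y|^2/4)\,d\theta^2+dt^2+|dy|^2$, where $(\theta,t)\in\mathbb R^2$, $y\in\mathbb R^2$ and $|y|<1$. Identify $(\theta,t,y)$ with $(\theta+2\pi,t,-y)$. For $\Sigma=\{y=0\}$ we have

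$$Q(y)=\int|\nabla y|^2-\tfrac14|y|^2\ge0,$$

because normal fields are antiperiodic in $\theta$. Theorem 1 therefore applies.

Suppose that a closed 2-form of comass one calibrated $\Sigma$ in a tube. It would lift to the double cover and make the lifted surface stable. But on that cover, slowly varying fields independent of $\theta$ have $Q<0$. This classical covering obstruction shows that Theorem 1 cannot be proved by calibrations.

## 8. SUFFICIENT CONDITIONS FOR GENERAL LAGRANGIANS

For weak minima the Appendix is not needed, and the argument of Section 5 applies to other functionals. Let $\Omega\subset\mathbb R^m$ be open, let $L$ be smooth on $\Omega\times\mathbb R^n\times\mathbb R^{nm}$, and let $\hat u$ be a smooth extremal, with second variation $Q$.

**Theorem 4.** *Assume that the strengthened Legendre-Hadamard condition holds at every point along $\hat u$, and that $Q(\xi)>0$ for every nonzero $\xi\in C_c^\infty(\Omega,\mathbb R^n)$. Then there is a positive continuous $r$ on $\Omega$ such that every $C^1$ map $u$ with $|u-\hat u|+|Du-D\hat u|<r$ satisfies*

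$$\int_\Omega\big(L(x,u,Du)-L(x,\hat u,D\hat u)\big)\,dx\ge0,$$

*the integral being absolutely convergent.*

*Proof.* A compactly supported $H^1$ field with $Q=0$ is a weak Jacobi field. It is therefore smooth, and so it vanishes. By Gårding's inequality and Rellich's theorem, $Q$ is coercive on the fields supported in any given compact set.

Identity (4) remains true with another bounded quadratic function of $\xi$ under the integral, because the mixed terms contain the factor $\alpha D\alpha+\beta D\beta=0$. Lemma 3 thus holds for $Q$, with the same proof.

Take a locally finite family of relatively compact balls $D_j$ whose halves cover $\Omega$. Let $\xi\in C^1_c$, and put $\varepsilon_j=\sup_{D_j}(|\xi|+|D\xi|)\le1$. Estimate (2) holds with $\rho=1$, with $\varepsilon=\varepsilon_j$, and with a constant depending on $j$. Moreover $Q(v_j)\le Q(\xi)$, as in Lemma 1.

Taylor's formula therefore gives constants $C_j$ and a positive continuous $W$, independent of $\xi$, such that for $u=\hat u+\xi$ the integral in the statement is at least

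$$\Big(\frac12-\sum_jC_j\varepsilon_j\Big)Q(\xi)-\int_\Omega W|\xi|^3.$$

By Lemma 3 applied to $8W$, there is a positive continuous $r_0$ such that this is at least $Q(\xi)/4$ whenever $|\xi|+|D\xi|<r_0$. Decreasing $r_0$, we may assume that the integrand in the statement is then bounded in absolute value by $e^{-|x|}$.

Choose smooth compactly supported cut-offs $0\le\alpha_i\le1$, eventually equal to $1$ on each compact set. Put $r=r_0/(1+\sum_i|D\alpha_i|)$. We apply the preceding estimate to $\xi=\alpha_i(u-\hat u)$ and conclude by dominated convergence. □

No transversality condition at infinity is required. The radius may tend to zero at $\partial\Omega$ as well as at infinity.

## 9. APPENDIX: REDUCTION TO GRAPHS

We use Allard's theorem [1] in the following form ([18], Theorem 24.2, with $p=2m$). There are $\delta,\gamma>0$, depending only on $N$, with this property. Let an integral $m$-varifold have $y$ in its support. Suppose that in $B(y,\sigma)$ its mass is at most $(1+\delta)\omega_m\sigma^m$ and its first variation is given by a mean curvature bounded by $\delta/\sigma$. Then in $B(y,\gamma\sigma)$ its support is a graph over a disc of radius $\gamma\sigma$ centred at $y$, with slope at most $1$ and rescaled $C^{1,1/2}$ norm at most $C$. Here $\omega_m$ is the volume of the unit $m$-ball.

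Let $c\in(0,c_0)$. Let $\tilde r\ge0$ be a smooth function on $\Sigma$ with compact support $K$, such that

$$\tilde r\le c\rho,\qquad|\nabla\tilde r|+\rho|\nabla^2\tilde r|\le1.\tag{9}$$

We put $E:=\{\Phi(x,\xi):|\xi|\le\tilde r(x)\}$. Over $\Sigma\setminus K$ this set reduces to $\Sigma$, so no boundary regularity will be needed.

**Lemma A1.** *The functional $\Delta$ attains its minimum among the cycles with compact support in $E$. If $c$ is small, depending only on $N$, then for every minimizer $Z$ the current $T=\Sigma+Z$ is the graph of a field $\xi\in C^1_c$ with $|\xi|\le\tilde r$ and $\|\xi\|_*\le Cc^{1/3}$.*

*Proof.* **Existence.** Let $Z$ be any cycle with compact support in $E$. Since $\Sigma$ has no compact component, the constancy theorem gives $\pi_\#Z=0$. Over $\Sigma\setminus K$, the projection is the identity on $E$. Hence $Z$ is supported in the fixed compact set $E\cap\pi^{-1}(K)$. The Federer-Fleming compactness theorem and the lower semicontinuity of mass give a minimizer. We fix any minimizer, and we note that $\pi_\#T=\Sigma$.

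**Mean curvature.** Fix $x\in\Sigma$ and rescale so that $\rho(x)=1$. We first check that $E$ has positive reach near $x$, in the sense of [8].

Use graph coordinates $u$ on $\Sigma$, and coordinates $\zeta$ in an orthonormal normal frame. Join two points $p,q\in E\cap B(x,1)$ by the coordinate segment $(u_s,\zeta_s)$, $0\le s\le1$. By (9) and the bounds on $\Phi$,

$$|\zeta_s|\le\tilde r(u_s)+Cs|q-p|^2,\qquad|\Phi(u_s,\zeta_s)-p-s(q-p)|\le Cs|q-p|^2.$$

Thus $\operatorname{dist}(p+s(q-p),E)\le Cs|q-p|^2$. If $p$ is a nearest point of $E$ to $y\in\mathbb R^N$, then

$$|y-p|\le|y-p-s(q-p)|+Cs|q-p|^2.$$

Letting $s\to0$ gives $\langle y-p,q-p\rangle\le C|y-p|\,|q-p|^2$. If also $q$ is a nearest point to $y'$, we add the two inequalities and obtain

$$\big(1-C\operatorname{dist}(y,E)-C\operatorname{dist}(y',E)\big)|p-q|\le|y-y'|.$$

The nearest point map $\Pi$ onto $E$ is therefore well defined near $E\cap B(x,1/2)$. Its local Lipschitz constant is at most $1+C\operatorname{dist}(\cdot,E)$.

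Let $X$ be a smooth vector field with compact support in $B(x,1/2)$. For small $s$, the image of $T$ under $\Pi\circ(\mathrm{id}+sX)$ is a competitor. The tangential Jacobian of this map is at most

$$(1+C|s||X|)\big(1+s\operatorname{div}_TX+O(s^2)\big).$$

Minimality, with both signs of $s$, gives $|\int\operatorname{div}_TX\,d\|T\||\le C\int|X|\,d\|T\|$. So $T$ has generalized mean curvature bounded by $C$ in $B(x,1/2)$.

**Mass.** We return to the original scale and put

$$\Theta(x,s):=\rho(x)^{-m}\,\|T\|\big(\pi^{-1}D(x,s)\big).$$

For $s\le1$, choose a smooth $\chi:\Sigma\to[0,1]$, equal to $0$ on $D(x,s)$ and to $1$ outside $D(x,2)$, with $|\nabla\chi|\le C/\rho(x)$. The map

$$F(\Phi(x',\xi))=\Phi(x',\chi(x')\xi)$$

sends $E$ into itself, and $|DF|\le1+Cc$ on $E$. It sends the part of $T$ over $D(x,s)$ to $\Sigma\llcorner D(x,s)$, because $\pi_\#T=\Sigma$. Comparing $T$ with $F_\#T$, we get

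$$\Theta(x,s)\le\rho(x)^{-m}\mathcal H^m(D(x,s))+Cc\,\Theta(x,2).\tag{10}$$

The number $\Theta^*=\sup_x\Theta(x,1)$ is finite, since $Z$ has finite mass and compact support. A covering argument gives $\Theta(x,2)\le C\Theta^*$. Then (10) yields $\Theta^*\le C+Cc\,\Theta^*$, so $\Theta^*\le C$ for small $c$. Returning to (10), we find

$$\Theta(x,s)\le(1+Cs^2)\,\omega_ms^m+Cc.\tag{11}$$

**Regularity.** Let $y\in\operatorname{spt}T$ and $x=\pi(y)$, and again take $\rho(x)=1$. For small $\sigma$, the set $E\cap B(y,\sigma)$ lies over $D(x,\sigma+3c)$. We fix $\sigma=\sigma(N)$ small, and then take $c$ small. By (11) and the curvature bound, Allard's theorem applies in $B(y,\sigma)$.

Let $G$ be the resulting graph parametrization of $\operatorname{spt}T$, restricted to the disc of radius $\gamma\sigma/2$. The map $g=G-\pi\circ G$ satisfies $|g|\le Cc$ and $\|g\|_{C^{1,1/2}}\le C$. By interpolation, $|Dg|\le Cc^{1/3}$. Since $|G(z)-G(z')|\ge|z-z'|$, the map $\pi\circ G$ is an injective local diffeomorphism when $c$ is small.

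Any point of $\operatorname{spt}T$ over $x$ is within $2c$ of $y$. It therefore lies in the image of $G$, and so equals $y$. Thus $\pi$ is an injective local diffeomorphism on $\operatorname{spt}T$. Since $\pi_\#T=\Sigma$, it maps $\operatorname{spt}T$ onto $\Sigma$, and $T$ is the graph of a $C^1$ field $\xi$ with multiplicity one. The bound on $Dg$ gives $|\nabla\xi|\le Cc^{1/3}$. □

**Proposition A1.** *For every $\varepsilon\in(0,c_0)$ there is $c(\varepsilon)=c(\varepsilon,N)>0$ with the following property. Let $r'\prec r\le c(\varepsilon)\rho$ be positive continuous functions. Assume that $A(\xi)>0$ for every nonzero $\xi\in C^1_c$ with $|\xi|\le r$ and $\|\xi\|_*\le\varepsilon$. Then $\Sigma$ is strictly minimizing in $U(r')$.*

*Proof.* Let $Z_0$ be a cycle with compact support in $U(r')$ and $\Delta(Z_0)\le0$. Let $J$ be the finite set of indices $j$ such that $D_j$ meets $\pi(\operatorname{spt}Z_0)$, and put

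$$\tilde r:=\sum_{j\in J}\Big(\inf_{D_j}r\Big)\chi_j.$$

Then $\tilde r\le r$, and (9) holds with $c=c(\varepsilon)$ if this constant is small. Each $D_j$ containing $x$ lies in $B(x,\rho(x))$, so $\tilde r\ge r'$ on $\pi(\operatorname{spt}Z_0)$. Hence $Z_0$ is supported in $E$.

Choose $c(\varepsilon)$ so that Lemma A1 applies and $Cc(\varepsilon)^{1/3}\le\varepsilon$. Every minimizer of $\Delta$ in $E$ then comes from a field $\xi$ with $|\xi|\le r$ and $\|\xi\|_*\le\varepsilon$. Comparison with the zero cycle gives $A(\xi)\le0$, so $\xi=0$ by assumption. The zero cycle is thus the only minimizer, and $\Delta(Z_0)\le0$ forces $Z_0=0$. □
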